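# A Convex Rank Aware Method for Sparse Multi-Task Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider several linear regression tasks with a common design and a common set of $s$ relevant variables out of $M$. Identifying the coefficient matrix becomes easier as its rank $r$ grows, yet the worst case of the group Lasso does not improve with $r$. Davies and Eldar asked whether some convex method interpolates between $\ell_1$ minimization for one task and guaranteed recovery when $r=s$. We answer this question affirmatively with one second-order cone program, whose penalty is computed from the responses. For Gaussian designs it needs $O\big(s+(s-r+1)\log M\big)$ observations, with no assumption on the coefficient matrix beyond its sparsity and rank. In contrast, every convex penalty chosen before seeing the data needs order $s\log(eM/s)$ observations, whatever the rank. When $M$ is superpolynomial and subexponential in the sample size, we find the exact recovery threshold for each coefficient matrix, and it never exceeds that of the group Lasso. Finally, we prove an oracle inequality for noisy responses.

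## 1 Introduction

Consider $T$ linear regression tasks with the same $n\times M$ design matrix $X$,
$$y_1=X\beta_1^*,\quad\dots,\quad y_T=X\beta_T^*,$$
or, in matrix form,
$$Y=XB^*. \tag{1.1}$$
The tasks share a small set of relevant variables: only $s$ rows of the $M\times T$ matrix $B^*$ are nonzero. We wish to recover $B^*$ when $M\gg n$. This problem appears in multi-task feature selection and multivariate regression, and in signal processing it is called the multiple measurement vector problem. The responses are noiseless until Section 5.

Additional tasks are useless if they are copies of one another, so the relevant parameter is the rank $r$ of $B^*$. Davies and Eldar [7] showed that all such matrices are identifiable exactly when any $2s-r+1$ columns of $X$ are linearly independent. The two extreme ranks are well understood. For $r=1$ the standard method is $\ell_1$ minimization, or basis pursuit, which needs order $s\log(eM/s)$ Gaussian observations. For $r=s$ the MUSIC algorithm [9] needs only $s+1$.

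The standard convex method for several tasks is the group Lasso, which in model (1.1) minimizes the sum of the Euclidean norms of the rows. It is *rank blind*: its worst case over matrices of rank $r$ is no better than that of basis pursuit, even for $r=s$ [7]. Davies and Eldar proposed greedy algorithms without this defect, and closed their paper with the following question.

> Does a convex rank aware recovery algorithm exist that can interpolate between $\ell_1$ minimization when [there is one task] and guaranteed recovery when [the rank equals the sparsity]?

We construct such a method and show that it treats a matrix of sparsity $s$ and rank $r$ essentially as a vector of sparsity
$$t=s-r+1 .$$

The plan of the paper is the following. Section 2 defines the method, treats the two extreme cases (Proposition 2.1) and reviews earlier work. Section 3 covers all ranks under a deterministic condition on the design (Theorem 3.1). In Section 4 we find the exact sample size needed for Gaussian designs (Theorem 4.1), and prove that no fixed convex penalty can be rank aware (Theorem 4.2). Section 5 extends the method to noisy responses and unknown rank.

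## 2 Method and related work

We write $x_j\in\mathbb R^n$ for the $j$-th column of $X$ and $b_j\in\mathbb R^T$ for the $j$-th row of a matrix $B$, viewed as a column vector. For a set $J$ of variables, $X_J$ and $B_J$ consist of the corresponding columns and rows, respectively. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $\|\cdot\|_F$ the Frobenius norm, and $\|B\|_{2,1}=\sum_j\|b_j\|$. The pseudo-inverse of $A$ is $A^+$, and its singular values are $\sigma_1(A)\ge\sigma_2(A)\ge\dots$, completed by zeros.

Throughout, $S=\{j:b_j^*\ne0\}$, $s=|S|\ge1$, $r=\operatorname{rank}B^*$ and $t=s-r+1$. We let $P_S$ be the orthogonal projector onto the column space of $X_S$. When $X_S$ has full column rank, $Y$ also has rank $r$.

For each variable we compute
$$d_j=\|(I-YY^+)x_j\|,\qquad v_j=\frac{Y^+x_j}{\|Y^+\|_F},$$
and we define
$$\rho_j(b)=\sqrt{d_j^2\|b\|^2+\langle v_j,b\rangle^2},\qquad \Omega(B)=\sum_{j=1}^M\rho_j(b_j). \tag{2.1}$$
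Our estimator is any solution of the second-order cone program
$$\min\{\Omega(B):XB=Y\}. \tag{2.2}$$
It has no tuning parameter, and the minimum is attained because $\Omega$ is a seminorm. We say that $B^*$ is *recovered* if it is the unique solution.

The penalty has a geometric meaning. The group Lasso with normalized columns charges variable $j$ the Frobenius norm of its contribution $x_jb_j^\top$ to the fit. When $Y$ has rank $T$, we charge only the distance from this contribution to the space $\{YK:\operatorname{tr}K=0\}$.

**Proposition 2.1.**

(i) *If $T=1$ and $Y\neq0$, then $\Omega(\beta)=\sum_j\|x_j\|\,|\beta_j|$. Thus, for normalized columns, (2.2) is basis pursuit.*

(ii) *If $r=s$, $X_S$ has full column rank and no other column of $X$ lies in its span, then $B^*$ is recovered. In particular, this holds if any $s+1$ columns of $X$ are linearly independent.*

**Proof.** For $T=1$ we have $v_j=\langle Y,x_j\rangle/\|Y\|$, so $d_j^2+v_j^2=\|x_j\|^2$. This is (i).

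For (ii), every feasible $B$ satisfies $\sum_j\langle Y^+x_j,b_j\rangle=\operatorname{tr}(Y^+XB)=\operatorname{tr}(Y^+Y)=s$. Hence
$$\Omega(B)\ge\sum_j\langle v_j,b_j\rangle=s/\|Y^+\|_F,$$
with strict inequality if $d_j\|b_j\|>0$ for some $j$. The matrices $Y$ and $X_S$ have the same column space, so $d_j=0$ exactly when $j\in S$. Moreover $Y^+=(B_S^*)^+X_S^+$, which gives $B_S^*Y^+X_S=I_s$. The diagonal of this identity reads $\langle Y^+x_j,b_j^*\rangle=1$ for $j\in S$. Thus $B^*$ attains the lower bound. Every solution is therefore supported on $S$, and so equals $B^*$. ∎

For intermediate ranks we need the optimality conditions of (2.2). Set $w_j=(d_j^2+\|v_j\|^2)^{1/2}$. Then
$$d_j\|b\|\le\rho_j(b)\le w_j\|b\|,\qquad \sum_{j\in S}\|v_j\|^2=\frac{\|Y^+X_S\|_F^2}{\|Y^+\|_F^2}\le\|X_S\|^2. \tag{2.3}$$
Call an $s\times T$ matrix $Z$ *admissible* if its rows are subgradients, $z_j\in\partial\rho_j(b_j^*)$ for $j\in S$. Such rows satisfy $\|z_j\|\le w_j$ and $\langle z_j,b_j^*\rangle=\rho_j(b_j^*)\ge d_j\|b_j^*\|$. With $\zeta_j=b_j^*/\|b_j^*\|$ it follows that
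$$\|z_j-d_j\zeta_j\|^2\le w_j^2-2d_j^2+d_j^2=\|v_j\|^2. \tag{2.4}$$

**Lemma 2.1.** *Let $X_S$ have full column rank.*

(i) *If $B^*$ solves (2.2), there is $\Lambda\in\mathbb R^{n\times T}$ such that $X_S^\top\Lambda$ is admissible and $\|\Lambda^\top x_j\|\le w_j$ for all $j\notin S$.*

(ii) *If there is $\Lambda$ such that $X_S^\top\Lambda$ is admissible and $\|\Lambda^\top x_j\|<d_j$ for all $j\notin S$, then $B^*$ is recovered.*

**Proof.** Part (i) is the Lagrange multiplier rule, combined with the bound $w_j$ on all subgradients of $\rho_j$. For (ii), let $X\Delta=0$. Then $\sum_j\langle\Lambda^\top x_j,\Delta_j\rangle=0$, so
$$\Omega(B^*+\Delta)-\Omega(B^*)\ge\sum_{j\notin S}\big(d_j\|\Delta_j\|-\langle\Lambda^\top x_j,\Delta_j\rangle\big).$$
The right side is positive unless $\Delta_{S^c}=0$, in which case $\Delta=0$. ∎

We now discuss earlier work. The worst-case limitation of mixed norms was established in [7, 20]. For favorable coefficient matrices the group Lasso does gain from several tasks. Eldar and Rauhut [8] prove this for random coefficients, and Obozinski, Wainwright and Jordan [17] express the gain through an overlap function of the rows. That function can be arbitrarily close to its worst value at every rank. Lounici, Pontil, Tsybakov and van de Geer [15] show that concentration of the norm of a $T$-dimensional Gaussian vector makes the cost of a union bound over $M$ variables negligible for large $T$. We use this argument in Sections 4 and 5.

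The known rank aware methods are greedy algorithms [3, 7, 12], combinations of MUSIC with a partial support estimate [11, 14], and non-convex programs [18, 19]. For $r<s$, the guarantees of [3, 11, 12, 14] for exact recovery use a general position hypothesis, namely that any $r$ nonzero rows of $B^*$ are linearly independent. Under that hypothesis a greedy method can need fewer observations than ours [3]. The hypothesis excludes, for example, two groups of tasks which use disjoint sets of variables. Our results do not require it.

Weighting a mixed norm by the distances $d_j$ was proposed in array processing by Zheng, Li, Liu and Wang [22]. That penalty does not reduce to the $\ell_1$ norm for one task, and we know of no recovery guarantee for it when $r<s$. The second term in (2.1) restores basis pursuit without losing the case $r=s$. The proofs of Theorems 3.1, 4.1 and 5.1 remain valid with $v_j=0$, so they also provide guarantees for this simpler penalty. Theorem 3.1 has the same form as results on recovery with a partly known support [21], although here no part of the support is known.

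## 3 Recovery under a sparse eigenvalue condition

Let $\ell\ge1$ be an integer. We make the following assumption, which involves only $\ell$ variables outside $S$ at a time.

**Assumption 3.1.** *There are numbers $0<\phi_{\min}\le\phi_{\max}$ such that, for every set $J$ with $|J|\le\ell$, the eigenvalues of $X_{S\cup J}^\top X_{S\cup J}$ belong to $[\phi_{\min},\phi_{\max}]$.*

We write $\kappa=\phi_{\max}/\phi_{\min}$. This ratio need not be close to one. Conditions of this type for the Lasso take $\ell$ of order $\kappa s$, see [2]. Here $\ell$ will depend only on $\kappa$ and $t$.

The reason is the next lemma: the squared weights of the $s$ relevant variables add up to order $t$. For use in Section 5, we allow the penalty to be built from an arbitrary matrix.

**Lemma 3.1.** *Let $X_S$ have full column rank. Let $d_j,v_j,w_j$ be computed from any nonzero $n\times T$ matrix in place of $Y$, and let $U\in\mathbb R^{n\times k}$ be an orthonormal basis of its column space. Then*
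$$\sum_{j\in S}w_j^2\le\|X_S\|^2\big(s-k+1+\|(I-P_S)U\|_F^2\big).$$
*In particular, in model (1.1), $\sum_{j\in S}w_j^2\le\|X_S\|^2\,t$.*

**Proof.** Since $X_S=P_SX_S$,
$$\sum_{j\in S}d_j^2=\|(I-UU^\top)P_SX_S\|_F^2\le\|X_S\|^2\,\|(I-UU^\top)P_S\|_F^2 .$$
The last factor equals $s-\|P_SU\|_F^2=s-k+\|(I-P_S)U\|_F^2$. Now add the bound on $\sum_{j\in S}\|v_j\|^2$ from (2.3). In model (1.1) we have $k=r$ and $P_SU=U$. ∎

We also use the standard block decomposition of [5].

**Lemma 3.2.** *Let Assumption 3.1 hold, let $\Delta\in\mathbb R^{M\times T}$ and put $L=\|\Delta_{S^c}\|_{2,1}$. There is a set $S_1\supseteq S$ such that*
$$\|\Delta_{S_1}\|_F\le\frac{\|X\Delta\|_F}{\sqrt{\phi_{\min}}}+\sqrt{\frac\kappa\ell}\,L,\qquad \|\Delta_{S_1^c}\|_F\le\frac L{\sqrt\ell}.$$

**Proof.** Order the rows outside $S$ by decreasing norm and cut them into consecutive blocks $J_1,J_2,\dots$ of size $\ell$, the last possibly smaller. Each row in $J_{i+1}$ has norm at most $\|\Delta_{J_i}\|_{2,1}/\ell$. Hence $\sum_{i\ge2}\|\Delta_{J_i}\|_F\le L/\sqrt\ell$. With $S_1=S\cup J_1$ this gives the second inequality. The first follows from
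$$\sqrt{\phi_{\min}}\,\|\Delta_{S_1}\|_F\le\|X_{S_1}\Delta_{S_1}\|_F\le\|X\Delta\|_F+\sqrt{\phi_{\max}}\sum_{i\ge2}\|\Delta_{J_i}\|_F .\qquad∎$$

**Theorem 3.1.** *Consider model (1.1). If Assumption 3.1 holds with*
$$\ell>\kappa^2(s-r+1),$$
*then $B^*$ is recovered by (2.2).*

**Proof.** Let $B^*+\Delta$ be a solution, so that $X\Delta=0$, and let $L=\|\Delta_{S^c}\|_{2,1}$. The column space of $Y$ lies in that of $X_S$. Therefore, for $j\notin S$,
$$d_j\ge\|(I-P_S)x_j\|=\min_c\|x_j-X_Sc\|\ge\sqrt{\phi_{\min}}. \tag{3.1}$$
From $\Omega(B^*+\Delta)\le\Omega(B^*)$, the triangle inequality, the Cauchy–Schwarz inequality and Lemma 3.1 we get
$$\sqrt{\phi_{\min}}\,L\le\sum_{j\notin S}\rho_j(\Delta_j)\le\sum_{j\in S}w_j\|\Delta_j\|\le\sqrt{\phi_{\max}t}\;\|\Delta_S\|_F .$$
By Lemma 3.2, $\|\Delta_S\|_F\le\sqrt{\kappa/\ell}\,L$. Thus $L\le\kappa\sqrt{t/\ell}\,L$, which forces $L=0$ and then $\Delta=0$. ∎

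**Corollary 3.1.** *Let $X$ have independent standard Gaussian entries. Fix $S$, $r\le s$ and $\alpha\in(0,1)$. There is an absolute constant $C$ such that, if*
$$n\ge C\big(s+t\log(eM/t)+\log(1/\alpha)\big),$$
*then with probability at least $1-\alpha$ all matrices with row support $S$ and rank at least $r$ are recovered.*

**Proof.** Take $\ell=5t$. There are at most $(eM/t)^{5t}$ sets $J$ with $|J|\le\ell$. By Lemma A.2(i) and the union bound, all singular values of all the matrices $X_{S\cup J}$ lie in $[\frac56\sqrt n,\frac76\sqrt n]$ with the stated probability. Then $\kappa<2$, and Theorem 3.1 applies. ∎

We draw two conclusions.

1. *The method is rank aware in the worst case.* If Assumption 3.1 holds for every $S$ of size $s$, then every matrix with $s$ nonzero rows and rank $r>s+1-\ell/\kappa^2$ is recovered. The group Lasso has no such property. For example, take $M=2s-1$ and $X=I-\mathbf 1\mathbf 1^\top/M$. The assumption holds with $\ell=\lfloor s/2\rfloor-1$ and $\kappa=4$, so (2.2) succeeds whenever $t<(s-3)/32$. On the other hand, for any rank, let all nonzero rows of $B^*$ be close to one vector $b\ne0$. Then $B^*-\mathbf 1b^\top$ is feasible, and its $(2,1)$-norm is close to $(s-1)\|b\|$, whereas that of $B^*$ is close to $s\|b\|$.

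2. *The parameter $t$ cannot be reduced.* Given a single equation $y=X'\beta$ in which $\beta$ has $t$ nonzero entries, append $r-1$ fresh Gaussian columns $X''$ to the design and set $Y=[\,y\ \ X''\,]$. This is an instance of (1.1) with sparsity $s$ and rank $r$. Any method for such instances therefore recovers $t$-sparse vectors from the same number of observations. Since $n\ge s$ is necessary, improving the order in Corollary 3.1 would mean improving on the order achieved by basis pursuit for a single task.

## 4 Sample size for Gaussian designs

In this section $X$ has independent standard Gaussian entries and $B^*$ is deterministic. We first consider a sequence of problems with $M\to\infty$. All other parameters may depend on $M$, and "with high probability" means with probability tending to one.

**Assumption 4.1.** *We have $\log M=o(n)$, and $n\ge(1+c)s$ for a fixed $c>0$.*

Let $\Pi$ be the orthogonal projector of $\mathbb R^s$ onto the column space of $B_S^*$. Its diagonal entries $\tau_j\in[0,1]$ are the leverages of the rows, and they add up to $r$. Let $G$ be the $s\times T$ matrix with rows $\sqrt{1-\tau_j}\,\zeta_j$. Then
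$$\|G\|_F^2=s-r,\qquad \omega:=\|G\|^2\le s-r .$$
For $g\sim N(0,I_s)$, define the quantile
$$q=\min\big\{u\ge0:\ \Pr(\|G^\top g\|^2>u)\le1/M\big\}.$$
Let $z_M\sim\sqrt{2\log M}$ be defined by $\Pr(|g_1|>z_M)=1/M$. Projection on the top singular vector of $G$ and Lemma A.1 give
$$\omega z_M^2\le q\le\big(\sqrt{s-r}+\sqrt{2\omega\log M}\big)^2. \tag{4.1}$$

We will show that the recovery threshold is $n=s+q$. The following lemma removes the randomness of $X_S$. For a matrix $H$, write $N(H)=\|H\|_F+\|H\|\sqrt{\log M}$.

**Lemma 4.1.** *Let Assumption 4.1 hold, and let $H$ be a deterministic $s\times T$ matrix with $N(H)=O(\sqrt n)$. With high probability, $X_S$ has the following property. Vectors $x\sim N(0,I_n)$ and $g\sim N(0,I_s)$ can be coupled so that, with probability at least $1-5M^{-2}$,*
$$\sqrt{n-s}\,\|H^\top X_S^+x\|=\|H^\top g\|+o(\sqrt n),$$
*where the error is bounded by a deterministic sequence.*

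**Proof.** Given $X_S$, the vector $\xi=\sqrt{n-s}\,X_S^+x$ is centered Gaussian with covariance $\Sigma=(n-s)(X_S^\top X_S)^{-1}$. Let $p_1,\dots,p_s$ be left singular vectors of $H$, in decreasing order of the singular values. Let $V$ consist of the first $k=\min(s,\lceil\sqrt{n\log M}\rceil)$ of them. Since $k=o(n-s)$, Lemma A.2(i)–(ii) shows that, with high probability,
$$\|\Sigma\|=O(1),\qquad\|V^\top\Sigma V-I\|=o(1),\qquad\max_{i\le s}|p_i^\top\Sigma p_i-1|=o(1).$$
Fix such an $X_S$. Put $H_1=VV^\top H$ and $H_2=H-H_1$, so that $\|H^\top y\|^2=\|H_1^\top y\|^2+\|H_2^\top y\|^2$ for all $y$. Choose $g$ with $V^\top g=(V^\top\Sigma V)^{-1/2}V^\top\xi$ and with an independent component orthogonal to $V$.

For the first part,
$$H_1^\top(\xi-g)=H^\top V\big((V^\top\Sigma V)^{1/2}-I\big)V^\top g .$$
The matrix applied to $g$ has $N(\cdot)=o(\sqrt n)$. By Lemma A.1, this difference has norm $o(\sqrt n)$ except with probability $M^{-2}$.

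For the second part, either $H_2=0$ or $\|H_2\|^2\le\|H\|_F^2/\sqrt{n\log M}$. In both cases $\|H_2\|\sqrt{\log M}=o(\sqrt n)$. Also,
$$\|\Sigma^{1/2}H_2\|_F^2=\sum_{i>k}\sigma_i(H)^2\,p_i^\top\Sigma p_i=(1+o(1))\|H_2\|_F^2 .$$
By Lemma A.1, both $\|H_2^\top\xi\|$ and $\|H_2^\top g\|$ equal $\|H_2\|_F+o(\sqrt n)$, except with total probability $4M^{-2}$. Combining the two parts proves the lemma. ∎

**Theorem 4.1.** *Consider model (1.1) under Assumption 4.1, and fix $\varepsilon\in(0,1)$.*

(i) *If $n\ge s+(1+\varepsilon)q$, then with high probability $B^*$ is recovered by (2.2).*

(ii) *If $n\le s+(1-\varepsilon)q$ and $\log n=o(\log M)$, then with high probability $B^*$ is not a solution of (2.2).*

**Proof.** Put $m=n-r$. Both $m$ and $n-s$ are of order $n$. By Lemma A.2(i), all singular values of $X_S$ are of order $\sqrt n$ with high probability.

We first evaluate the weights. The column space of $Y$ is that of $X_S\Pi$. For $j\in S$, the vector $X_S(I-\Pi)e_j$ has law $N(0,(1-\tau_j)I_n)$ and is independent of $X_S\Pi$. Hence $d_j^2$ has the law of $(1-\tau_j)\chi^2_m$. For $j\notin S$, the column $x_j$ is independent of $Y$. Hence $d_j^2$ has the law $\chi_m^2$, and $\|v_j\|\le1+2\sqrt{\log M}$ except with probability $M^{-2}$. Since $\log M=o(m)$, with high probability and uniformly in $j$,
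$$d_j=(1+o(1))\sqrt{m(1-\tau_j)}\ \ (j\in S),\qquad d_j,\,w_j=(1+o(1))\sqrt m\ \ (j\notin S). \tag{4.2}$$
By (2.3) and (2.4), every admissible $Z$ can therefore be written as
$$Z=\sqrt m\,(I+D)G+E,\qquad\|D\|=o(1),\quad\|E\|_F\le\|X_S\|=O(\sqrt n),$$
with $D$ diagonal. The set of admissible matrices depends only on $X_S$.

Next we study $\Lambda_Z=(X_S^+)^\top Z$. Set $\mu=1$ in case (i). In case (ii), define $\mu\in(0,1]$ by $(1-\varepsilon)\mu^2q=n-s$. In both cases $\mu^2q=O(n)$, so $N(\mu G)=O(\sqrt n)$ by (4.1) and $\|G\|_F^2\le n$. It follows that
$$N\big(\mu\Lambda_Z-\sqrt m\,(X_S^+)^\top\mu G\big)\le o(1)\,N(\mu G)+O(\sqrt{\log M})=o(\sqrt n).$$
Apply Lemma A.1 to this difference and Lemma 4.1 to $H=\mu G$. We obtain, for all $X_S$ in a set of high probability and each admissible $Z$,
$$\frac{\mu\|\Lambda_Z^\top x\|}{\sqrt m}=\frac{\mu\|G^\top g\|}{\sqrt{n-s}}+o(1) \tag{4.3}$$
with probability at least $1-6M^{-2}$ over $(x,g)$. The error is uniform in $Z$. From now on we condition on such an $X_S$. The columns $x_j$, $j\notin S$, are then independent copies of $x$.

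(i) Fix an admissible $Z$ and a constant $a$ with $1<a<\sqrt{1+\varepsilon}$. By Lemma A.3(i),
$$\Pr(\|G^\top g\|>a\sqrt q)\le\Pr(|g_1|>az_M)=o(1/M),$$
which is also true if $G=0$. By (4.3) and the union bound, with high probability,
$$\max_{j\notin S}\|\Lambda_Z^\top x_j\|\le\Big(\frac a{\sqrt{1+\varepsilon}}+o(1)\Big)\sqrt m .$$
By (4.2) this is smaller than $\min_{j\notin S}d_j$. Since $X_S^\top\Lambda_Z=Z$, Lemma 2.1(ii) applies.

(ii) Here $q>0$, so $G\ne0$. Fix constants $a,a'$ with $\sqrt{1-\varepsilon}<a<1$ and $1<a'<a/\sqrt{1-\varepsilon}$. By Lemma A.3(i),
$$\Pr(\|G^\top g\|>a\sqrt q)\ge\Pr(|g_1|>az_M)=M^{-a^2+o(1)}.$$
By (4.3) and $\mu\le1$, there is $p=M^{-a^2+o(1)}$ such that $\Pr(\|\Lambda_Z^\top x\|>a'\sqrt m)>p$ for every admissible $Z$.

Now let $\Lambda$ be any matrix for which $Z=X_S^\top\Lambda$ is admissible. Then $P_S\Lambda=\Lambda_Z$, so $\Lambda^\top x$ is the sum of $\Lambda_Z^\top x$ and the independent vector $\Lambda^\top(I-P_S)x$. By Lemma A.3(ii), the set
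$$A_\Lambda=\{x:\|\Lambda^\top x\|>a'\sqrt m\}$$
also has probability greater than $p$.

The sets $A_\Lambda$ are half-spaces in the variable $xx^\top$, so their VC dimension is at most $n^2+1=M^{o(1)}$. Moreover $(M-s)p=M^{1-a^2+o(1)}$. By Lemma A.4, with high probability every $A_\Lambda$ contains some $x_j$ with $j\notin S$. For this $j$, (4.2) gives $\|\Lambda^\top x_j\|>w_j$. By Lemma 2.1(i), $B^*$ is not a solution. ∎

Theorem 4.1 has the following consequences.

1. *Each unit of rank saves $2\log M$ observations in the worst case.* By (4.1), for every $B^*$,
$$s+q\le s+(2+o(1))(s-r)\log M .$$
The bound is attained by the matrices in the second conclusion of Section 3, for which $\omega=s-r$. If $t\log M=o(s)$, then $(1+c)s$ observations suffice for every fixed $c>0$.

2. *The number of variables plays no role when the rows point in diverse directions.* Suppose that $\omega\log M=o(s)$. The variable $\|G^\top g\|^2$ has mean $s-r$ and variance at most $2\omega(s-r)$. Chebyshev's inequality and (4.1) then give $q=s-r+o(s)$. The threshold is $(1+o(1))(2s-r)$, which agrees with the number of columns in the identifiability condition of [7].

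3. *The threshold never exceeds that of the group Lasso.* The proof applies to the penalty $\sum_j\|x_j\|\|b_j\|$ on replacing $m$ by $n$, $d_j$ and $w_j$ by $\|x_j\|$, and $G$ by the matrix $G_0$ with rows $\zeta_j$. The threshold becomes $s+q_0$, where $q_0$ is the quantile associated with $G_0$. Since $G^\top G\preceq G_0^\top G_0$, we have $q\le q_0$ for every $B^*$. The number $\|G_0\|^2$ is the overlap function of [17]. It can be arbitrarily close to $s$ at any rank, and then $q_0\sim2s\log M$.

Our penalty depends on the data. The next result, which is non-asymptotic, shows that this is unavoidable.

**Theorem 4.2.** *There is an absolute constant $c_0>0$ with the following property. Let $F:\mathbb R^{M\times T}\to\mathbb R$ be any deterministic convex function, let $1\le r\le\min(s,T)$, and let $n\le c_0\,s\log(eM/s)$. Then there is a matrix $B^*$ with $s$ nonzero rows and rank $r$ which, with probability at least $1-2e^{-n/2}$, is not the unique minimizer of $F$ on $\{B:XB=XB^*\}$.*

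**Proof.** Taking $c_0<1$ ensures that $n<M$, so the claim is clear if $F$ is constant. Otherwise $F$ is unbounded above. Every matrix is an average of matrices with at most one nonzero row, so $F(e_jv^\top)>F(0)$ for some $j$ and $v$.

Put $f(\beta)=F(\beta v^\top)$. Let $\beta^*$ maximize $f$ over the $s$-sparse vectors of norm at most one, and let $K$ be the convex hull of these vectors. By convexity,
$$f(\beta)\le\tfrac12\big(f(\beta^*)+f(0)\big)<f(\beta^*)\qquad\text{for all }\beta\in\tfrac12K .$$
There are arbitrarily small matrices $E$ such that $B^*=\beta^*v^\top+E$ has $s$ nonzero rows and rank $r$. As $F$ is uniformly continuous on bounded sets, we can fix one for which $F(\beta v^\top+E)<F(B^*)$ for all $\beta\in\frac12K$. It remains to show that $X\beta^*\in\frac12XK$ with the stated probability.

The Gaussian width $\mathbb E\max_{\beta\in K}\langle g,\beta\rangle$ is at least a constant times $\sqrt{s\log(eM/s)}$. To see this, split the coordinates into $s$ nearly equal blocks and select the largest $|g_j|$ in each. For small $c_0$ the width is therefore at least $6\sqrt n$. By Lemma A.2(iii), $XK$ contains the centered ball of radius $4\sqrt n$ except with probability $e^{-n/2}$. By Lemma A.1, $\|X\beta^*\|\le2\sqrt n$ except with probability $e^{-n/2}$. ∎

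## 5 Noisy responses

We return to a deterministic design and suppose that
$$Y=XB^*+W, \tag{5.1}$$
where $W$ has independent $N(0,\sigma^2)$ entries and $\sigma>0$. Fix $\alpha\in(0,1)$. With $\kappa$ as in Assumption 3.1, set
$$h=\sqrt{2\log(M/\alpha)},\qquad\nu=\sigma\big(\sqrt n+\sqrt T+\sqrt{2\log(1/\alpha)}\big),\qquad\lambda=4\sqrt\kappa\,\sigma(\sqrt T+h).$$
Let $\tilde Y$ be obtained from $Y$ by discarding the singular values below $4\sqrt\kappa\,\nu$. Let $\Omega$ be the penalty (2.1) computed from $\tilde Y$, with $v_j=0$ if $\tilde Y=0$. We let $\hat B$ be any solution of
$$\min_B\ \tfrac12\|Y-XB\|_F^2+\lambda\,\Omega(B). \tag{5.2}$$
Neither $s$ nor $r$ is used. The role of $t$ is now played by
$$t_\sigma=1+\sum_{i=1}^s\min\Big(1,\frac{25\kappa\nu^2}{\sigma_i(XB^*)^2}\Big),$$
where a zero singular value contributes 1. This number is at most $s+1$, and it tends to $s-r+1$ as $\sigma\to0$.

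**Theorem 5.1.** *Consider model (5.1), and let Assumption 3.1 hold with $\ell\ge16\kappa^2t_\sigma$. With probability at least $1-3\alpha$, every solution of (5.2) satisfies*
$$\|X(\hat B-B^*)\|_F\le\sigma(\sqrt{sT}+h)+8\kappa\sigma\sqrt{t_\sigma}\,(\sqrt T+h),$$
$$\sqrt{\phi_{\min}}\,\|\hat B-B^*\|_F\le\sigma(\sqrt{sT}+h)+12\kappa\sigma\sqrt{t_\sigma}\,(\sqrt T+h).$$

**Proof.** By Lemmas A.1 and A.2(i), with probability at least $1-3\alpha$,
$$\|W\|\le\nu,\qquad\|P_SW\|_F\le\sigma(\sqrt{sT}+h),\qquad\max_j\|W^\top(I-P_S)x_j\|\le\tfrac14\lambda\sqrt{\phi_{\min}}. \tag{5.3}$$
The last inequality is a union bound over $M$ chi-square variables, as in [15], combined with $\|x_j\|^2\le\phi_{\max}$. We work on this event.

Let $U=[u_1,\dots,u_k]$ consist of the retained left singular vectors of $Y$. Since $\sigma_{s+1}(Y)\le\nu$, we have $k\le s$. The identity $(I-P_S)Y=(I-P_S)W$ gives
$$\|(I-P_S)u_i\|\le\frac\nu{\sigma_i(Y)},\qquad\|(I-P_S)U\|\le\frac1{4\sqrt\kappa}.$$
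By Weyl's inequality, $\sigma_i(XB^*)\le\frac54\sigma_i(Y)$ for $i\le k$, and $\sigma_i(XB^*)\le5\sqrt\kappa\,\nu$ for $i>k$. Hence the $i$-th term of the sum defining $t_\sigma$ is at least $\|(I-P_S)u_i\|^2$ for $i\le k$, and equals 1 for $i>k$. Lemma 3.1 now yields
$$\sum_{j\in S}w_j^2\le\phi_{\max}t_\sigma,$$
which is also clear if $k=0$. For $j\notin S$, the last inequality in (3.1) gives
$$d_j\ge\|(I-P_S)x_j\|-\|(I-P_S)U\|\,\|x_j\|\ge\tfrac34\sqrt{\phi_{\min}}.$$

Let $B^\circ$ be the least squares estimator supported on $S$, whose residual is $(I-P_S)W$. Put $\Delta=\hat B-B^\circ$ and $L=\|\Delta_{S^c}\|_{2,1}$. Comparing the objective at $\hat B$ and at $B^\circ$, we find
$$\tfrac12\|X\Delta\|_F^2\le\langle(I-P_S)W,X\Delta\rangle+\lambda\sqrt{\phi_{\max}t_\sigma}\,\|\Delta_S\|_F-\tfrac34\lambda\sqrt{\phi_{\min}}\,L .$$
The inner product involves only the variables outside $S$, and by (5.3) it is at most $\frac14\lambda\sqrt{\phi_{\min}}L$. Bounding $\|\Delta_S\|_F$ by Lemma 3.2 and using $\kappa\sqrt{t_\sigma/\ell}\le1/4$, we obtain
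$$\tfrac12\|X\Delta\|_F^2+\tfrac14\lambda\sqrt{\phi_{\min}}\,L\le\lambda\sqrt{\kappa t_\sigma}\,\|X\Delta\|_F .$$
Therefore $\|X\Delta\|_F\le2\lambda\sqrt{\kappa t_\sigma}$ and $\sqrt{\phi_{\min}}\,L\le2\lambda\kappa t_\sigma$. A second use of Lemma 3.2 gives
$$\sqrt{\phi_{\min}}\,\|\Delta\|_F\le\|X\Delta\|_F+2\sqrt{\kappa\phi_{\min}/\ell}\;L\le3\lambda\sqrt{\kappa t_\sigma}.$$
Finally, $X(B^\circ-B^*)=P_SW$ and $\sqrt{\phi_{\min}}\,\|B^\circ-B^*\|_F\le\|P_SW\|_F$. The triangle inequality completes the proof. ∎

For bounded $\kappa$ and fixed $\alpha$, the mean squared prediction error thus satisfies
$$\frac1{nT}\|X(\hat B-B^*)\|_F^2=O\Big(\frac{\sigma^2}n\Big(s+\frac{t_\sigma\log M}T\Big)\Big).$$
The usual bound for the group Lasso has $s$ in place of $t_\sigma$. The condition on the design improves in the same way. By the argument of Corollary 3.1, for a given value of $t_\sigma$ it holds for Gaussian designs with $n$ of order $s+t_\sigma\log M$.

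## A Auxiliary results

We state the known facts used above. In all of them $g$ is a standard Gaussian vector.

The first follows from Gaussian concentration and the Gaussian Poincaré inequality, which gives $\|H\|_F-\|H\|\le\mathbb E\|Hg\|\le\|H\|_F$.

**Lemma A.1.** *For every matrix $H$ and $u>0$, each of the inequalities*
$$\|Hg\|\le\|H\|_F+\|H\|\sqrt{2u},\qquad\|Hg\|\ge\|H\|_F-\|H\|(1+\sqrt{2u})$$
*holds with probability at least $1-e^{-u}$.*

**Lemma A.2.** *Let $\Gamma$ be an $n\times k$ matrix with independent standard Gaussian entries, and let $u>0$.*

(i) [6] *We have $\|\Gamma\|\le\sqrt n+\sqrt k+u$ with probability at least $1-e^{-u^2/2}$. If $k\le n$, then $\sigma_k(\Gamma)\ge\sqrt n-\sqrt k-u$ with the same probability.*

(ii) [16, Theorem 3.2.11] *If $k\le n$ and $V$ is a fixed $k\times k'$ matrix with orthonormal columns, then $(V^\top(\Gamma^\top\Gamma)^{-1}V)^{-1}$ has the law of $\Gamma_1^\top\Gamma_1$, where $\Gamma_1$ is a standard Gaussian $(n-k+k')\times k'$ matrix.*

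(iii) [10] *Let $K$ be a compact convex subset of the unit ball of $\mathbb R^k$. With probability at least $1-e^{-u^2/2}$,*
$$\min_{\|y\|=1}\max_{\beta\in K}\langle y,\Gamma\beta\rangle\ge\mathbb E\max_{\beta\in K}\langle g,\beta\rangle-\sqrt n-u .$$

Part (iii) is Gordon's comparison inequality combined with Gaussian concentration.

**Lemma A.3.** *Let $K$ be a closed convex set, symmetric about the origin.*

(i) [13] *Suppose that $\Pr(g\notin K)=\Pr(|g_1|>z)$. Then $\Pr(g\notin aK)\le\Pr(|g_1|>az)$ for $a\ge1$, and the reverse inequality holds for $0<a\le1$.*

(ii) [1] *If $\xi$ is a centered Gaussian vector and $\xi'$ is independent of $\xi$, then $\Pr(\xi+\xi'\in K)\le\Pr(\xi\in K)$.*

**Lemma A.4** [4]. *Consider a suitably measurable class of sets with VC dimension at most $v$, each of probability greater than $p$. If $N\ge8/p$ points are drawn independently, the probability that some set of the class contains none of them is at most $2(2N+1)^v\,2^{-pN/2}$.*

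## References

[1] T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* 6, 1955.

[2] P. J. Bickel, Y. Ritov and A. B. Tsybakov. Simultaneous analysis of Lasso and Dantzig selector. *Ann. Statist.* 37, 2009.

[3] J. D. Blanchard and M. E. Davies. Recovery guarantees for rank aware pursuits. *IEEE Signal Process. Lett.* 19, 2012.

[4] A. Blumer, A. Ehrenfeucht, D. Haussler and M. K. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM* 36, 1989.

[5] E. J. Candès, J. Romberg and T. Tao. Stable signal recovery from incomplete and inaccurate measurements. *Comm. Pure Appl. Math.* 59, 2006.

[6] K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

[7] M. E. Davies and Y. C. Eldar. Rank awareness in joint sparse recovery. *IEEE Trans. Inform. Theory* 58, 2012. arXiv:1004.4529.

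[8] Y. C. Eldar and H. Rauhut. Average case analysis of multichannel sparse recovery using convex relaxation. *IEEE Trans. Inform. Theory* 56, 2010.

[9] P. Feng and Y. Bresler. Spectrum-blind minimum-rate sampling and reconstruction of multiband signals. *ICASSP*, 1996.

[10] Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel J. Math.* 50, 1985.

[11] J. M. Kim, O. K. Lee and J. C. Ye. Compressive MUSIC: revisiting the link between compressive sensing and array signal processing. *IEEE Trans. Inform. Theory* 58, 2012.

[12] J. Kim, J. Wang, L. T. Nguyen and B. Shim. Joint sparse recovery using signal space matching pursuit. arXiv:1912.12804.

[13] R. Latała and K. Oleszkiewicz. Gaussian measures of dilatations of convex symmetric sets. *Ann. Probab.* 27, 1999.

[14] K. Lee, Y. Bresler and M. Junge. Subspace methods for joint sparse recovery. *IEEE Trans. Inform. Theory* 58, 2012. arXiv:1004.3071.

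[15] K. Lounici, M. Pontil, A. B. Tsybakov and S. van de Geer. Taking advantage of sparsity in multi-task learning. *COLT*, 2009.

[16] R. J. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

[17] G. Obozinski, M. J. Wainwright and M. I. Jordan. Support union recovery in high-dimensional multivariate regression. *Ann. Statist.* 39, 2011.

[18] A. Petrosyan, K. Pieper and H. Tran. Orthogonally weighted $\ell_{2,1}$ regularization for rank-aware joint sparse recovery: algorithm and analysis. Preprint, 2023.

[19] A. Petrosyan, H. Tran and C. Webster. Reconstruction of jointly sparse vectors via manifold optimization. arXiv:1811.08778.

[20] E. van den Berg and M. P. Friedlander. Joint-sparse recovery from multiple measurements. arXiv:0904.2051.

[21] N. Vaswani and W. Lu. Modified-CS: modifying compressive sensing for problems with partially known support. *IEEE Trans. Signal Process.* 58, 2010.

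[22] C. Zheng, G. Li, Y. Liu and X. Wang. Subspace weighted $\ell_{2,1}$ minimization for sparse signal recovery. *EURASIP J. Adv. Signal Process.*, 2012.
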